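# Universally Optimal Rewiring: The Regular Tree Minimizes the Heat Trace at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewiring methods for graph neural networks spend a budget of edges to improve a spectral quantity, usually the total effective resistance or the spectral gap. The best graph could depend on the quantity chosen, on the depth of the network, and on whether edges may be weighted. We prove that for every integer average degree $d\ge100$, one family of graphs is asymptotically best in all of these cases. Every graph with $n$ vertices, at most $dn/2$ edges and total edge weight at most $dn/2$ satisfies
$$\tfrac1n\operatorname{tr}e^{-tL}\ \ge\ p_d(t)\qquad\text{for all }t>0,$$
where $p_d(t)$ is the return probability of diffusion on the infinite $d$-regular tree. The inequality has no error term and needs no assumption on degrees, weights or girth. It makes random regular graphs asymptotically optimal for every completely monotone function of the Laplacian. For unweighted graphs we also characterize the optimizers: an optimal spectral gap forces an optimal total resistance, which forces optimal diffusion at every depth. Some lower bound on $d$ is necessary, since the inequality fails for $3\le d\le27$.

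## 1. Introduction

A message passing graph neural network (GNN) can move information only along the edges of its graph. When the graph has bottlenecks, the features of one node have little effect on the output at another. This is called *oversquashing* (Alon & Yahav, 2021), and it is commonly measured by the Jacobian of the outputs with respect to the inputs (Topping et al., 2022).

The usual remedy is *rewiring*, and the proposals differ in what they aim for. Karhadkar et al. (2023) raise the spectral gap, Deac et al. (2022) pass messages along an expander, and Arnaiz-Rodríguez et al. (2022) reweight edges. Black et al. (2023) bound the sum of all Jacobians in terms of the total effective resistance and add edges to reduce it. They point out that total resistance involves the whole Laplacian spectrum, and they leave open how it compares with the spectral gap as a target.

Behind these proposals is an extremal question: *for a given number of edges, which graph spreads information best, and does the answer depend on how spreading is measured?*

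In this paper, we study this question through the *heat trace* $\frac1n\operatorname{tr}e^{-tL}$. It is the average share of its own input that a node retains after diffusion to depth $t$. Its integral over $t$ determines the total resistance, and its decay rate determines the spectral gap. Small $t$ favors equal degrees, while large $t$ can favor hubs, so it is not clear that one graph should be best for all $t$. We show that the regular tree is, once the degree is large enough. In the language of Cohn & Kumar (2007), it is *universally optimal*.

**Contributions.** Let $d\ge100$ be an integer.

- In Section 3, we prove that no weighted graph with the edge and weight budget of a $d$-regular graph has a smaller heat trace than the $d$-regular tree, at any time. This gives asymptotically sharp bounds on the Jacobians of diffusion networks of every depth and on all completely monotone spectral objectives.
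- In Section 4, we show that these bounds are attained simultaneously, and we determine which unweighted graphs attain the heat trace bound. At the optimum, the spectral gap turns out to be a strictly more demanding target than total resistance.
- Also in Section 4, we show that hubs beat the regular tree when $3\le d\le27$.

Complete proofs are in the Appendix.

**More on related work.** Among unweighted *regular* graphs our inequality is immediate, because the tree has the fewest closed walks of each length. This fact underlies the Alon–Boppana bound (see Nilli, 1991) and the bound of McKay (1983) on spanning trees. The difficulty lies in irregular degrees and weights.

For irregular graphs, Hoory (2005) bounded the adjacency spectral radius of the universal cover in terms of the average degree. This does not control the Laplacian, which is no longer a function of the adjacency matrix. For weighted graphs, Srivastava & Trevisan (2018) bounded the ratio of the extreme nonzero Laplacian eigenvalues under a girth assumption. Polyanskii & Sadykov (2023) proved an Alon–Boppana bound when all weighted degrees are equal. These results concern the edge of the spectrum.

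Single objectives have also been studied under an edge budget. Johnson & Walters (2022) showed that the least total resistance at integer average degree $d\ge3$ lies asymptotically between $\frac{1}{d-1}n^2$ and $\frac{d-1}{d(d-2)}n^2$, and that regular graphs are not optimal for $d=3$. Kolokolnikov (2015; 2022) found irregular graphs with a larger spectral gap than regular graphs when $d$ is small. Our subject is one inequality that governs all of these objectives at once, at every finite depth and for arbitrary weights.

Our proof counts tree-like walks (Godsil, 1981). It uses the entropy method along non-backtracking walks of Alon, Hoory & Linial (2002), in a form close to Sidorenko's (1991) inequality for trees. The main new step moves the irregular diagonal of the Laplacian into the edge weights by pairing consecutive holding times of the diffusion.

## 2. Background

### 2.1. Matrices and Spectra of Graphs

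Let $G=(V,E)$ be an undirected graph without loops, with $n$ vertices and edge weights $c_e>0$. Let $A$ be its weighted **adjacency matrix**, let $d_v=\sum_uA_{uv}$, and let $D=\operatorname{diag}(d_v)$. The **Laplacian** $L=D-A$ has eigenvalues $0=\sigma_1\le\dots\le\sigma_n$, and $\sigma_2$ is the **spectral gap**. For connected $G$, the **total resistance** is $R_{\rm tot}=n\sum_{i\ge2}1/\sigma_i$. The **heat trace** is
$$H_G(t)=\frac1n\operatorname{tr}e^{-tL}.$$

Throughout, $d\ge3$ is an integer. We say that $G$ has **budget $d$** if
$$|E|\le \frac{dn}2\qquad\text{and}\qquad\sum_{e\in E}c_e\le\frac{dn}2 .$$
This includes every unweighted graph or multigraph of average degree at most $d$. We write $\delta_v=d_v-d$, and $\langle\cdot\rangle$ denotes the average over $v\in V$.

A function $f$ on $(0,\infty)$ is **completely monotone** if $f(x)=\int_{[0,\infty)}e^{-tx}\,d\rho(t)$ for a positive measure $\rho$. Examples are $e^{-tx}$, $(1+\epsilon x)^{-r}$ and $x^{-r}$ for $t,\epsilon,r>0$.

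### 2.2. The Regular Tree

Let $\mathbb T_d$ be the infinite $d$-regular tree, and let $\lambda_d=d-2\sqrt{d-1}$. The spectral measure $\mu_d$ of its Laplacian at a vertex has density
$$\frac{d\sqrt{4(d-1)-(x-d)^2}}{2\pi x(2d-x)}\qquad\text{on }[\lambda_d,\,2d-\lambda_d]$$
(Kesten, 1959; McKay, 1981), and $\int x^{-1}d\mu_d=\frac{d-1}{d(d-2)}$. Let $N_k$ be the number of closed walks of length $2k$ from a vertex of $\mathbb T_d$. Define
$$p_d(t)=\int e^{-tx}\,d\mu_d(x),\qquad M(t)=e^{td}p_d(t)=\sum_{k\ge0}N_k\frac{t^{2k}}{(2k)!}.$$

We will use two estimates:
$$M'(t)\le2\sqrt{d-1}\,M(t),\qquad M(t)\le\frac{\sinh(2t\sqrt d)}{2t\sqrt d}.\tag{1}$$
The first follows from the support of $\mu_d$. For the second, the distance from the start along a closed walk is a Dyck path, and each outward step has at most $d$ choices. Hence $\frac{N_k}{(2k)!}\le\frac{d^k}{k!(k+1)!}\le\frac{(4d)^k}{(2k+1)!}$.

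A sequence of unweighted graphs **converges locally to $\mathbb T_d$** if, for each fixed radius, the fraction of vertices whose rooted ball is isomorphic to that of $\mathbb T_d$ tends to $1$.

### 2.3. Graph Neural Networks

A **diffusion network** maps a feature matrix $X$, with rows $x_v$, to the matrix $f(L)X$, with rows $h_u$. Here $f$ is completely monotone with $f(0)=1$. The choice $f(x)=e^{-tx}$ is linear message passing of continuous depth $t$, as in Chamberlain et al. (2021). The choice $f(x)=(1+\epsilon x)^{-r}$ gives $r$ implicit layers. The matrix $f(L)$ is nonnegative and doubly stochastic, and $\|\partial h_u/\partial x_v\|=f(L)_{uv}$.

## 3. The Heat Trace and Oversquashing

The following is our main result.

**Theorem 3.1.** *Let $d\ge100$, and let $G$ be a weighted graph with budget $d$. Then for all $t>0$,*
$$H_G(t)\ge p_d(t).$$
*If the total weight of $G$ is exactly $dn/2$, then moreover*
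$$H_G(t)\ge p_d(t)+\tfrac15e^{-td}\,\big\langle\min\{t^2\delta_v^2,1\}\big\rangle .$$

Intuitively, unequal degrees have two competing effects. Walks jump more often to vertices of high degree and leave them quickly, which lowers the return probability. Walks also linger at vertices of low degree, which raises it. The theorem says that the first effect never wins.

*Sketch of proof of Theorem 3.1.* Define the logarithmic mean
$$\Lambda(\alpha,\beta)=\int_0^1e^{-\theta\alpha-(1-\theta)\beta}\,d\theta .$$
For $\Delta\ge0$, let $W_\Delta$ be the matrix with entries
$$(W_\Delta)_{uv}=A_{uv}\,\Lambda(\Delta\delta_u,\Delta\delta_v)^{1/2}.$$
The first lemma removes the diagonal of the Laplacian while keeping the gain from lingering.

**Lemma 3.2.** *For every weighted graph and every $t>0$,*
$$e^{td}H_G(t)\ \ge\ \langle e^{-t\delta_v}\rangle+\sum_{k\ge1}\frac{t^{2k}}{(2k)!}\cdot\frac1n\operatorname{tr}W_{t/k}^{2k}.$$

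The second lemma compares all even moments of a sparse nonnegative matrix with those of the tree.

**Lemma 3.3.** *Let $d\ge100$. Let $W$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal and at most $dn$ nonzero entries, and let $\omega=\frac1{dn}\sum_{u,v}W_{uv}$. Then $\frac1n\operatorname{tr}W^{2k}\ge\omega^{2k}N_k$ for all $k\ge1$.*

It remains to bound the sum of the entries of $W_\Delta$. The third lemma splits each entry between its two endpoints.

**Lemma 3.4.** *Let $\psi(\alpha)=-\frac{5\alpha}{2(10+\alpha)}$ for $\alpha\ge-2$, and let $\psi(\alpha)=\frac58$ for $\alpha\le-2$. Then for all real $\alpha,\beta$,*
$$\Lambda(\alpha,\beta)^{1/2}\ge1+\psi(\alpha)+\psi(\beta).$$

These lemmas reduce the theorem to an inequality in the single variable $\delta_v$. Hubs cause only a limited loss because $\psi$ is bounded. The remaining loss is paid for by the walks that never jump, which give the term $\langle e^{-t\delta_v}\rangle$. See Appendices A.1–A.4. ∎

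### 3.1. The Heat Trace and the Jacobian of GNNs

Averaging Theorem 3.1 over $t$ bounds the Jacobians of every diffusion network.

**Corollary 3.5.** *Let $d\ge100$, and let $G$ have budget $d$. Every diffusion network $f(L)$ on $G$ satisfies*
$$\sum_{u\ne v}\Big\|\frac{\partial h_u}{\partial x_v}\Big\|\le n\Big(1-\int f\,d\mu_d\Big)\qquad\text{and}\qquad\sum_{u,v}\Big\|\frac{\partial h_u}{\partial x_v}\Big\|^2\ge n\int f^2\,d\mu_d,$$
*where the sums are over ordered pairs.*

The first inequality limits how much influence passes between distinct nodes. The second limits how evenly that influence can be spread.

**Comparison with total resistance bounds.** Black et al. (2023) bound the first sum for nonlinear GNNs on a given graph, using its total resistance. Corollary 3.5 concerns a narrower class of networks. For that class it gives the asymptotically exact optimum over all graphs and all weights within the budget.

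### 3.2. The Heat Trace, Total Resistance and the Spectral Gap

The standard rewiring objectives are special cases of the same inequality.

**Corollary 3.6.** *Let $d\ge100$, and let $G$ be a connected weighted graph with budget $d$. For every completely monotone $f$,*
$$\frac1n\sum_{i\ge2}f(\sigma_i)\ge\int f\,d\mu_d-o(1)$$
*as $n\to\infty$, uniformly in $G$. Moreover,*
$$R_{\rm tot}\ge\frac{d-1}{d(d-2)}\,n^2-\frac{n(1+\log n)}{\lambda_d},\qquad\sigma_2\le\lambda_d+O_d\Big(\frac{\log\log n}{\log n}\Big),$$
*and the weighted number of spanning trees is at most $2\exp\big(n\int\log x\,d\mu_d\big)$.*

The first statement covers $\operatorname{tr}(L^+)^r$ for every $r>0$. For $r=2$ it bounds the sum of the squared biharmonic distances, which Black et al. use to score candidate edges.

## 4. Optimal Rewiring

**Attaining the bounds.** Random $d$-regular graphs converge locally to $\mathbb T_d$, their spectral distributions converge to $\mu_d$ (McKay, 1981), and their spectral gaps converge to $\lambda_d$ (Friedman, 2008), all in probability. One sequence of unweighted graphs therefore asymptotically attains every bound in Theorem 3.1 and its corollaries. For spanning trees, this means up to a factor $e^{o(n)}$.

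The next theorem shows that there is essentially no other way to attain the heat trace bound without weights. It also orders the objectives.

**Theorem 4.1.** *Let $d\ge100$. Let $G_n$ be connected unweighted graphs with $n\to\infty$ vertices and at most $dn/2$ edges. Consider the following statements.*

- *(a) $\sigma_2(G_n)\to\lambda_d$.*
- *(b) $R_{\rm tot}(G_n)/n^2\to\frac{d-1}{d(d-2)}$.*
- *(c) $H_{G_n}(t)\to p_d(t)$ for some $t>0$.*
- *(d) $G_n$ converges locally to $\mathbb T_d$.*
- *(e) $H_{G_n}(t)\to p_d(t)$ for all $t>0$.*

*Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Leftrightarrow$ (d) $\Leftrightarrow$ (e), and (b) does not imply (a).*

*Sketch of proof of Theorem 4.1.* The slack in the proof of Theorem 3.1 forces almost all degrees to equal $d$. Short cycles would then add closed walks, which contradicts (c). Under (a), short cycles are excluded by a theorem of Abért, Glasner & Virág (2016). See Appendix A.6. ∎

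Thus a rewiring that reaches the optimal total resistance is also asymptotically optimal at every fixed depth.

**Keeping the input edges.** Suppose the input graph is unweighted, has maximum degree at most $d$, and has $o(n)$ cycles of each fixed length. Give each vertex $d-d_v$ half-edges and match them uniformly at random, discarding loops, repeated edges and a possible leftover half-edge. The result converges locally to $\mathbb T_d$ in probability. This is immediate if there are $o(n)$ half-edges. If there are $\Omega(n)$, exploring a ball of fixed radius reveals boundedly many matched pairs, and each lands near a short cycle or near the explored part with probability $o(1)$. For such inputs, random completion is therefore asymptotically optimal at every fixed depth.

**Small budgets.** The hypothesis on $d$ cannot be dropped.

**Proposition 4.2.** *For each $3\le d\le27$, there are a connected weighted graph $G$ with budget $d$ and a time $t>0$ such that $H_G(t)<p_d(t)$.*

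The examples attach some vertices to a hub by heavy edges and spend the saved edges elsewhere. They appear in Appendix B, which also shows that "completely monotone" cannot be weakened to "convex and nonincreasing".

## 5. Concluding Remarks

At integer average degree at least $100$, total resistance, the spectral gap and diffusion at every depth have a common asymptotic optimizer. Hubs, unequal degrees and edge weights do not improve on it.

**Limitations and future work.** We do not determine whether Theorem 3.1 holds for $28\le d\le99$. The threshold may be lower for unweighted graphs, and we do not identify the optimum for non-integer average degree. Our bounds remain valid when the input has hubs or many short cycles that must be kept, but they need not be attainable in that case.

Corollary 3.5 concerns linear propagation with weights that do not change from layer to layer. Nonlinear diffusion leads to time-dependent weights, and we do not know whether the regular tree is still optimal in that setting.

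## A. Proofs

Let $\chi(x)=e^{-x}-1+x$. We will use
$$\chi(x)\ge\frac{x^2}{2+x}\quad(x\ge0),\qquad\chi(x)\ge\frac{x^2}2\quad(x\le0).\tag{2}$$
The first is the standard bound $e^{-x}\ge\frac{2-x}{2+x}$. The second follows from the power series.

### A.1. Proof of Lemma 3.2

We have $e^{td}e^{-tL}=\exp\big(t(A-\operatorname{diag}(\delta_v))\big)$. Expand this in powers of $A$ by Duhamel's formula and take the trace. The term of order $0$ is $\sum_ve^{-t\delta_v}$. The term of order $j\ge1$ is
$$\frac{t^j}{j!}\sum_{v_0,\dots,v_j=v_0}\ \prod_{i=1}^jA_{v_{i-1}v_i}\cdot\mathbb E\exp\Big(-t\sum_{i=0}^jU_i\delta_{v_i}\Big),$$
where $(U_0,\dots,U_j)$ is uniform on the probability simplex. All terms are nonnegative.

Since $v_0=v_j$, the exponent depends on $U$ only through $S=(U_1,\dots,U_{j-1},U_j+U_0)$. This vector has density $jS_j$ with respect to the uniform distribution on the simplex with $j$ coordinates. The set of closed walks, their weights and the uniform distribution are all invariant under cyclic shifts. We may therefore replace $jS_j$ by its average over the shifts, which is $1$. The term of order $j$ becomes
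$$\frac{t^j}{j!}\sum_{v_0,\dots,v_j=v_0}\ \prod_{i=1}^jA_{v_{i-1}v_i}\cdot\mathbb E\exp\Big(-t\sum_{i=1}^jS_i\delta_{v_i}\Big),$$
with $S$ now uniform.

Discard the odd orders and let $j=2k$. Write $S_{2i-1}=\Sigma_i\theta_i$ and $S_{2i}=\Sigma_i(1-\theta_i)$. Representing $S$ by normalized independent exponential variables shows that the $\theta_i$ are independent, uniform on $[0,1]$, and independent of $(\Sigma_1,\dots,\Sigma_k)$. Also $\mathbb E\Sigma_i=1/k$. Jensen's inequality in $\Sigma$, for fixed $\theta$, gives
$$\mathbb E\exp\Big(-t\sum_{i=1}^{2k}S_i\delta_{v_i}\Big)\ge\prod_{i=1}^k\Lambda\Big(\frac tk\delta_{v_{2i-1}},\frac tk\delta_{v_{2i}}\Big).$$

The same bound holds with the pairs $(v_{2i},v_{2i+1})$, where indices are taken modulo $2k$. The geometric mean of the two bounds has one factor $\Lambda^{1/2}$ for each step of the walk. Hence the term of order $2k$ is at least $\frac{t^{2k}}{(2k)!}\operatorname{tr}W_{t/k}^{2k}$. ∎

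### A.2. Proof of Lemma 3.3

In this subsection $d\ge100$ and $\phi(x)=x\log x-x+1\ge0$. We begin with an inequality at a single vertex.

**Lemma A.1.** *Let $x_1,\dots,x_q\in(0,3]$ have sum $X\ge9$. Let $y_1,\dots,y_q>0$ have sum $Y$. Then*
$$\sum_ix_i\log\frac{Y-y_i}{(d-1)y_i}\ \ge\ \frac d{d-1}(q-d)-\frac65\sum_i\phi(x_i).$$

*Proof.* Normalize so that $Y=1$. We first reduce to the case where all $y_i\le\frac12$. If $y_1>\frac12$, write $y_1=1-\eta$ and $y_i=\eta z_i$ for $i\ge2$. For fixed $z$ and $0<\eta\le\frac12$, the derivative of the left side in $\eta$ is
$$\frac{x_1}{\eta(1-\eta)}-\sum_{i\ge2}\frac{x_i}{\eta(1-\eta z_i)}\le\frac{3x_1-X}{\eta}\le0 .$$
So raising $\eta$ to $\frac12$ does not increase the left side, and afterwards all $y_i\le\frac12$.

Let $\nu=d^2/(d-1)$, and for $0<x\le3$ define
$$\gamma(x)=\min_{0<y\le1/2}\Big(x\log\frac{1-y}{(d-1)y}+\nu y\Big).$$
Since $\sum_iy_i=1$, the left side of the lemma is at least $\sum_i\gamma(x_i)-\nu$.

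The minimizer $y=y(x)$ solves $y(1-y)=x/\nu$. In particular $y(1)=1/d$ and $\gamma(1)=\frac d{d-1}$. Differentiating gives
$$\gamma'(x)=\log\frac{1-y}{(d-1)y},\qquad\gamma''(x)=-\frac1{x\sqrt{1-4x/\nu}}\ge-\frac6{5x},$$
where we used $4x/\nu\le0.12$. As $\phi''(x)=1/x$, the function $\gamma+\frac65\phi$ is convex on $(0,3]$. Its derivative vanishes at $1$. Hence $\gamma\ge\frac d{d-1}-\frac65\phi$, and summing over $i$ proves the lemma. ∎

Let $T$ be a rooted plane tree with $k\ge1$ edges whose root has $r$ children. Put
$$z_T=d^r(d-1)^{k-r},\qquad\kappa=r+(k-r)\frac d{d-1}\in[k,2k].$$
Let $\Gamma$ be a loopless multigraph with edge weights $x_e$. A *non-backtracking map* from $T$ to $\Gamma$ sends nodes to vertices and edges to edges, preserving endpoints. At each non-root node, the image of every edge to a child must differ from the image of the edge to the parent. The weight of the map is the product of $x_e^2$ over the images of the $k$ edges of $T$. Let $Z_T(\Gamma)$ be the total weight of these maps.

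**Lemma A.2.** *Let $k\ge2$. If $\Gamma$ has $n$ vertices and all its weights lie in $(0,3]$, then*
$$\frac{Z_T(\Gamma)}{z_T}\ \ge\ -(\kappa-1)n+\frac2d\sum_e\Big(2kx_e-(2k-\kappa)\mathbf 1[x_e<3]\Big).\tag{3}$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $X_v=\sum_{e\ni v}x_e$. If some $X_v<9$, delete $v$. The left side of (3) does not increase, and the right side increases by at least $k-1-36k/d\ge0$. The induction hypothesis then gives (3). So assume that $X_v\ge9$ for all $v$. In particular, every vertex meets at least three edges.

Each edge has two orientations. Let $q$ be the number of oriented edges $\vec e$, and put
$$S=\sum_{\vec e}x_e,\qquad\Phi=\sum_{\vec e}\phi(x_e),\qquad Q=\sum_{\vec e}x_e\log x_e=\Phi+S-q .$$

*Non-root nodes.* For a non-root node $a$ of $T$ and an oriented edge $\vec e$ ending at $v$, define recursively
$$m_a(\vec e)=x_e^2\prod_{b\text{ child of }a}\big(Y_b(v)-m_b(\vec e^{\,-1})\big),\qquad Y_b(v)=\sum_{\vec f\text{ leaving }v}m_b(\vec f),$$
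where $\vec e^{\,-1}$ is the reverse of $\vec e$. Thus $m_a(\vec e)$ is the total weight of the maps of the branch at $a$ that send the edge from the parent of $a$ to $\vec e$. These numbers are positive, and
$$Z_T(\Gamma)=\sum_v\ \prod_{a\text{ child of the root}}Y_a(v).$$

Let $\ell_a=\sum_{\vec e}x_e\log m_a(\vec e)$. For each child $b$ of $a$, apply Lemma A.1 at each vertex $v$, taking the $y_i$ to be the values of $m_b$ on the edges leaving $v$. Summing over $v$ and $b$ gives
$$\ell_a\ge2Q+\sum_{b\text{ child of }a}(\ell_b+C),\qquad C=S\log(d-1)+\frac d{d-1}(q-dn)-\frac65\Phi .$$
There are $k$ non-root nodes, and $k-r$ of them have a non-root parent. Therefore
$$\sum_{a\text{ child of the root}}\ell_a\ge2kQ+(k-r)C.\tag{4}$$

*The root.* By concavity of the logarithm,
$$X_v\log Y_a(v)\ge X_v\log X_v+\sum_{\vec e\text{ leaving }v}x_e\log\frac{m_a(\vec e)}{x_e}.$$
For positive $y$ and $w$ we have $y\ge w(1+\log(y/w))$. Apply this with $y=\prod_aY_a(v)/z_T$ and $w=X_v/d$, and sum over $v$. Together with the previous display, this gives
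$$\frac{dZ_T}{z_T}\ge S-(k-r)S\log(d-1)+(r-1)\sum_vX_v\log\frac{X_v}d+\sum_a\ell_a-rQ,$$
where $a$ ranges over the children of the root.

Now use (4), the bound $X_v\log(X_v/d)\ge X_v-d$, and $r\ge1$:
$$\begin{aligned}\frac{dZ_T}{z_T}&\ge S+(r-1)(S-dn)+(2k-r)Q+(k-r)\Big(\frac d{d-1}(q-dn)-\frac65\Phi\Big)\\&=-(\kappa-1)dn+2kS-(2k-\kappa)q+\frac{4k+r}5\,\Phi .\end{aligned}$$

Since $\phi(3)=3\log3-2>\frac54$, we have $\frac{4k+r}5\phi(3)\ge k\ge2k-\kappa$. So the last term cancels the contribution $-(2k-\kappa)$ of every oriented edge of weight $3$. Dividing by $d$ gives (3). ∎

*Proof of Lemma 3.3.* The case $W=0$ is trivial, so scale $W$ to make $\omega=1$. For $k=1$, the Cauchy–Schwarz inequality gives $\operatorname{tr}W^2\ge dn=nN_1$.

Let $k\ge2$. View $W$ as a weighted graph. Split each edge into parallel edges of the same total weight, each of weight exactly $3$ except for at most one lighter edge. The resulting multigraph $\Gamma$ has total weight $dn/2$, and at most $dn/2$ of its edges are lighter than $3$. By Lemma A.2, every plane tree $T$ with $k$ edges satisfies
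$$Z_T(\Gamma)/z_T\ge-(\kappa-1)n+2kn-(2k-\kappa)n=n .$$

Traversing $T$ in depth-first order turns a non-backtracking map into a closed walk of length $2k$ in $\Gamma$ with the same weight. The walk determines both $T$ and the map: a step returns to the parent exactly when the current node is not the root and the step uses the image of the edge to its parent. Since $\operatorname{tr}W^{2k}$ is the total weight of all closed walks of length $2k$ in $\Gamma$,
$$\operatorname{tr}W^{2k}\ge\sum_TZ_T(\Gamma)\ge n\sum_Tz_T .$$
In $\mathbb T_d$ every closed walk arises from such a traversal, and there are $z_T$ maps of $T$ with a given image of the root. Hence $\sum_Tz_T=N_k$. ∎

### A.3. Proof of Lemma 3.4

The function $\Lambda$ decreases in each argument, and $\psi$ is constant on $(-\infty,-2]$. So we may assume $\alpha,\beta\ge-2$. Let $\eta=(\alpha+\beta)/2$ and $\xi=|\alpha-\beta|/2$, so that $0\le\xi\le\eta+2$. Then
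$$\Lambda(\alpha,\beta)=e^{-\eta}\,\frac{\sinh\xi}\xi\ge e^{-\eta}\Big(1+\frac{\xi^2}6+\frac{\xi^4}{120}\Big)\ge e^{-\eta}\Big(1+\frac{\xi^2}{12}\Big)^2 .$$
Since $\psi(\alpha)=-\frac52+\frac{25}{10+\alpha}$, it suffices to prove
$$e^{-\eta/2}\Big(1+\frac{\xi^2}{12}\Big)\ge-4+\frac{50(10+\eta)}{(10+\eta)^2-\xi^2}.\tag{5}$$
For fixed $\eta$, the left side is affine in $\xi^2$ and the right side is convex in $\xi^2$. We therefore only need to check the two endpoints.

If $\xi=0$, then (5) reads $\chi(\eta/2)\ge\frac{\eta^2}{2(10+\eta)}$. This follows from (2) because $\eta\ge-2$.

If $\xi=\eta+2$, the right side of (5) equals $\frac{58-7\eta}{8(6+\eta)}$. So (5) is equivalent to
$$F(\eta):=e^{\eta/2}(58-7\eta)\le64+\frac{80}3\eta+\frac{20}3\eta^2+\frac23\eta^3 .\tag{6}$$
The third derivative $F'''(\eta)=e^{\eta/2}(2-\frac78\eta)$ is positive for $\eta\le0$, and its maximum is $\frac74e^{1/7}<4$. Taylor's theorem gives
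$$F(\eta)\le58+22\eta+\frac{15}4\eta^2+\frac23\max\{\eta,0\}^3 .$$
For $-2\le\eta\le0$ we have $\frac23\eta^3\ge-\frac43\eta^2$. Hence, for all $\eta\ge-2$, the right side of (6) exceeds $F(\eta)$ by at least $6+\frac{14}3\eta+\frac{19}{12}\eta^2$. This quadratic has negative discriminant, so it is positive. ∎

### A.4. Proof of Theorem 3.1

If $G$ has no edges, then $H_G=1$. Otherwise, scaling all weights up can only decrease $H_G(t)$. So assume that the total weight is exactly $dn/2$, which means $\langle\delta_v\rangle=0$. Fix $t>0$ and write $M=M(t)>1$.

*Step 1: reduction to a single matrix.* Let
$$\omega(\Delta)=\frac1{dn}\sum_{u,v}(W_\Delta)_{uv},$$
so that $\omega(0)=1$. Lemmas 3.2 and 3.3 give
$$e^{td}H_G(t)\ge\langle e^{-t\delta_v}\rangle+\sum_{k\ge1}N_k\frac{t^{2k}}{(2k)!}\,\omega(t/k)^{2k}.$$

Integrals, square roots and positive combinations preserve log-convexity, so $\log\omega$ is convex. Its perspective $k\mapsto k\log\omega(t/k)$ is therefore convex for real $k>0$. It is also nonincreasing, because $\log\omega(0)=0$ makes $\log\omega(\Delta)/\Delta$ nondecreasing. Hence $k\mapsto\omega(t/k)^{2k}$ is convex and nonincreasing.

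The coefficients $N_kt^{2k}/(2k)!$ with $k\ge1$ sum to $M-1$. After normalization, they define a distribution on the positive integers with mean $\frac{tM'(t)}{2(M-1)}$. By Jensen's inequality and (1),
$$e^{td}H_G(t)\ge\langle e^{-t\delta_v}\rangle+(M-1)\,\omega(t/K)^{2K}\qquad\text{whenever }K\ge\frac{t\sqrt{d-1}\,M}{M-1}.\tag{7}$$
Every such $K$ is at least this mean, so $K\ge1$.

*Step 2: reduction to a single vertex.* Let $\Delta>0$ and $\alpha_v=\Delta\delta_v$. Lemma 3.4 gives $\omega(\Delta)\ge1+2\langle\frac{d_v}d\psi(\alpha_v)\rangle$. Since $\langle\alpha_v\rangle=0$, we can write this as
$$\omega(\Delta)\ge1+\tfrac12\langle g_v\rangle,\qquad g_v=4\frac{d_v}d\psi(\alpha_v)+\alpha_v.\tag{8}$$
Using $d_v/d=1+\alpha_v/(\Delta d)\ge0$, we find
$$g_v=\Big(1-\frac{10}{\Delta d}\Big)\frac{\alpha_v^2}{10+\alpha_v}\quad\text{if }\alpha_v\ge-2,\qquad g_v\ge\alpha_v\quad\text{if }\alpha_v<-2.\tag{9}$$

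Now choose
$$K=\frac{t\sqrt d\,M}{M-1},\qquad\Delta=\frac tK .$$
Bernoulli's inequality and (8) give $\omega(\Delta)^{2K}\ge1+K\langle g_v\rangle$. Also $\langle e^{-t\delta_v}\rangle=1+\langle\chi(t\delta_v)\rangle$. Substituting into (7),
$$e^{td}H_G(t)\ge M+\langle J_v\rangle,\qquad J_v=\chi(t\delta_v)+(M-1)Kg_v .$$

*Step 3: the inequality at a vertex.* Put $x=t\delta_v=K\alpha_v$. It remains to show that $J_v\ge\frac15\min\{x^2,1\}$. Because $d\ge100$,
$$(M-1)\Big(1-\frac{10}{\Delta d}\Big)=M-1-\frac{10M}{\sqrt d}\ge-1 .$$
So for $x\ge-2K$, (9) gives $J_v\ge\chi(x)-\frac{x^2}{10K+x}$. There are three cases.

- If $x\ge0$, then (2) and $K\ge1$ give
$$J_v\ge\frac{x^2}{2+x}-\frac{x^2}{10+x}=\frac{8x^2}{(2+x)(10+x)}\ge\frac8{33}\min\{x^2,1\}.$$
- If $-2K\le x\le0$, then $J_v\ge\frac{x^2}2-\frac{x^2}{8K}\ge\frac38x^2$.
- If $x<-2K$, then $|x|>2t\sqrt d$, so (1) gives $M\le\sinh|x|/|x|$. By (9),
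$$J_v\ge e^{|x|}-1-M|x|\ge\cosh x-1\ge\frac{x^2}2 .$$

This proves both statements of the theorem. ∎

### A.5. Proofs of Corollaries 3.5 and 3.6

*Proof of Corollary 3.5.* Integrating Theorem 3.1 against $\rho$ gives $\frac1n\operatorname{tr}f(L)\ge\int f\,d\mu_d$. The same holds for $f^2$, which is completely monotone with measure $\rho*\rho$. The two sums in the corollary equal $n-\operatorname{tr}f(L)$ and $\operatorname{tr}f(L)^2$. ∎

*Proof of Corollary 3.6.* Since $H_G\ge\max\{p_d,1/n\}$,
$$\frac1n\sum_{i\ge2}f(\sigma_i)=\int\Big(H_G-\frac1n\Big)d\rho\ge\int f\,d\mu_d-\int\min\Big\{p_d,\frac1n\Big\}d\rho .$$
The last integral does not depend on $G$, and it tends to $0$ by dominated convergence.

For $f(x)=1/x$, the measure $\rho$ is Lebesgue measure. As $p_d(t)\le e^{-\lambda_dt}$, the last integral is then at most $(1+\log n)/(\lambda_dn)$. This gives the bound on $R_{\rm tot}$.

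The density of $\mu_d$ gives $p_d(t)\ge c\,t^{-3/2}e^{-\lambda_dt}$ for $t\ge1$, where $c=c(d)>0$. Also $p_d(t)\le H_G(t)\le\frac1n+e^{-t\sigma_2}$. For $t=\frac{\log n}{2\lambda_d}$ and large $n$, it follows that $e^{-t\sigma_2}\ge p_d(t)/2$. Taking logarithms gives the bound on $\sigma_2$.

Finally, the identity $\log y=\int_0^\infty(e^{-t}-e^{-ty})\frac{dt}t$ and Theorem 3.1 give
$$\log\det\Big(L+\frac1nI\Big)\le n\int\log\Big(x+\frac1n\Big)d\mu_d\le n\int\log x\,d\mu_d+\frac1{\lambda_d}.$$
The determinant is at least $\frac1n\prod_{i\ge2}\sigma_i$, which is the weighted number of spanning trees, and $e^{1/\lambda_d}<2$. ∎

### A.6. Proof of Theorem 4.1

We use the following result of Abért, Glasner & Virág (2016): *a $d$-regular unimodular random rooted graph that is almost surely infinite, and whose adjacency operator almost surely has norm at most $2\sqrt{d-1}$, is almost surely $\mathbb T_d$.* Local limits of finite graphs are unimodular (Benjamini & Schramm, 2001).

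Let $\tilde G_n$ be $G_n$ with all weights equal to $c_n=dn/(2|E(G_n)|)\ge1$. It has budget $d$ and total weight exactly $dn/2$. Below, $\delta_v=c_nd_v-d$ refers to $\tilde G_n$, where $d_v$ is the degree in $G_n$.

*An observation.* Suppose that all but $o(n)$ vertices of $G_n$ have degree $d$. The degree sum is at most $dn$, so the remaining vertices have total degree $o(n)$. For each fixed $R$, it follows that all but $o(n)$ vertices see only vertices of degree $d$ within distance $R$. Hence every subsequence has a further subsequence converging locally to a connected $d$-regular unimodular random rooted graph $(G_\infty,o)$.

The diffusion from such a vertex makes $R$ or more jumps by time $t$ with probability $\mathbb P(\mathrm{Poisson}(dt)\ge R)$, which tends to $0$ as $R\to\infty$. So along this subsequence,
$$H_{G_n}(t)\to e^{-td}\,\mathbb E\big[(e^{tA_\infty})_{oo}\big]\qquad\text{for all }t>0.\tag{10}$$

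*(d) $\Rightarrow$ (e) $\Rightarrow$ (c).* The first implication is (10) with $G_\infty=\mathbb T_d$. The second is trivial.

*(c) $\Rightarrow$ (d).* We have $H_{G_n}(t)=H_{\tilde G_n}(t/c_n)\ge p_d(t/c_n)$. Since $p_d$ is strictly decreasing, $c_n\to1$. Also $H_{G_n}(t)\ge H_{\tilde G_n}(t)$, so the second statement of Theorem 3.1 shows that $\delta_v\to0$ in probability for a uniformly random vertex $v$. Degrees are integers, so the observation applies.

A connected $d$-regular graph is covered by $\mathbb T_d$. It therefore has at least as many closed walks of each length from $o$, and strictly more of some length unless it is a tree. By (c) and (10), every subsequential limit is almost surely $\mathbb T_d$.

*(b) $\Rightarrow$ (d).* For every $\tau\ge1$, Theorem 3.1 gives
$$\frac{R_{\rm tot}(G_n)}{n^2}\ge\int_0^\tau\Big(H_{G_n}-\frac1n\Big)dt\ge\int_0^\tau p_d\,dt+\int_0^1(H_{G_n}-p_d)\,dt-\frac\tau n .$$
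Letting $n\to\infty$ and then $\tau\to\infty$ shows that $H_{G_n}\to p_d$ in $L^1(0,1)$. So every subsequence has a further subsequence that satisfies (c), and hence (d). Thus the whole sequence satisfies (d).

*(a) $\Rightarrow$ (d).* Since $\sigma_2(\tilde G_n)=c_n\sigma_2(G_n)$, Corollary 3.6 forces $c_n\to1$. Fix $\Delta$ with $\sqrt{d-1}<1/\Delta<\sqrt d$. As $M(t)\to\infty$, inequality (7) applies to $\tilde G_n$ with $K=t/\Delta$ for all large $t$. By (a), $\limsup_nH_{\tilde G_n}(t)\le e^{-\lambda_dt}$. Hence
$$\limsup_n\Big(\langle e^{-t\delta_v}\rangle+(M(t)-1)\,\omega_n(\Delta)^{2t/\Delta}\Big)\le e^{2t\sqrt{d-1}},$$
where $\omega_n$ is the function $\omega$ of $\tilde G_n$.

Let $t\to\infty$. A vertex with $\alpha_v=\Delta\delta_v<-2$ has $e^{-t\delta_v}>e^{2t/\Delta}$, so the fraction of such vertices tends to $0$. Since $M(t)^{1/t}\to e^{2\sqrt{d-1}}$, we also get $\limsup_n\omega_n(\Delta)\le1$.

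On the vertices with $\alpha_v<-2$ we have $g_v\ge\alpha_v\ge-\Delta d$, so they contribute at least $-o(1)$ to $\langle g_v\rangle$. Because $\Delta d>10$, (8) and (9) now give
$$\Big\langle\frac{\alpha_v^2}{10+\alpha_v}\,\mathbf 1[\alpha_v\ge-2]\Big\rangle\to0 .$$
Thus $\delta_v\to0$ in probability, and the observation applies.

By (a) and (10), every subsequential limit satisfies
$$\mathbb E\big[(e^{-tA_\infty})_{oo}\big]\le\mathbb E\big[(e^{tA_\infty})_{oo}\big]\le e^{2t\sqrt{d-1}}\qquad\text{for all }t>0 .$$
So the spectral measure of $A_\infty$ at $o$ is almost surely supported in $[-2\sqrt{d-1},2\sqrt{d-1}]$. For a connected graph, $\|A_\infty\|=\lim_k\big((A_\infty^{2k})_{oo}\big)^{1/2k}$. Hence $\|A_\infty\|\le2\sqrt{d-1}<d$, which also shows that $G_\infty$ is infinite. The theorem of Abért, Glasner and Virág gives $G_\infty=\mathbb T_d$.

*(a) $\Rightarrow$ (b).* We have shown that (a) implies (d), and hence (e). Since $0\le H_{G_n}(t)-\frac1n\le e^{-t\sigma_2}$, dominated convergence gives
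$$\frac{R_{\rm tot}(G_n)}{n^2}\to\int_0^\infty p_d(t)\,dt=\frac{d-1}{d(d-2)} .$$

*(b) does not imply (a).* Take $d$-regular graphs satisfying (a), and attach one leaf to each. The edge budget still holds. Resistances in the original graphs are at most $2/\sigma_2$, so $R_{\rm tot}$ increases by $O(n)$ and (b) holds. The centered indicator vector of the leaf shows that $\sigma_2\le\frac n{n-1}$, so (a) fails. ∎

## B. Counterexamples

*Proof of Proposition 4.2.* Let $a_d=d/\lambda_d$, which decreases in $d$. We claim that for $3\le d\le27$,
$$2-a_d<(d-2)(a_d-a_{d+1}).\tag{11}$$
For $d\le14$ the left side is negative. For each of the values $15\le d\le27$, direct evaluation shows that the left side is below $0.4$ and the right side is above $0.4$. The closest case is $d=27$, where the two sides are $0.393\ldots$ and $0.418\ldots$.

Let $\theta=1/(d-1)$. Then (11) says that $(1-\theta)a_{d+1}+2\theta<a_d$. We can therefore choose $\lambda>\lambda_d$ with
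$$\lambda\big((1-\theta)a_{d+1}+2\theta\big)<d.\tag{12}$$

Let $n'$ be the largest even integer not exceeding $(1-\theta)n$. Build $G_n$ from three parts:

- a $(d+1)$-regular connected graph on $n'$ vertices, converging locally to $\mathbb T_{d+1}$, with all weights $\lambda/\lambda_{d+1}$;
- a star on the other $n-n'$ vertices, with all weights $\lambda$;
- one edge of weight $1$ joining the two.

Twice the number of edges is $(d+1)n'+2(n-n')\le dn$. By (12), the total weight is below $dn/2$ for large $n$. So $G_n$ has budget $d$.

By interlacing, the joining edge changes the heat trace by at most $1/n$. Hence, for fixed $t$,
$$H_{G_n}(t)\to(1-\theta)\,p_{d+1}\Big(\frac{\lambda t}{\lambda_{d+1}}\Big)+\theta e^{-\lambda t}\le e^{-\lambda t}.$$
Since $\lambda>\lambda_d$, this is smaller than $p_d(t)$ once $t$ is large. ∎

**Convexity is not enough.** For any $d\ge3$, consider the convex nonincreasing function $f(x)=\max\{d+1-x,0\}$. A disjoint union of copies of $K_{d+1}$ has budget $d$ and satisfies $\frac1n\operatorname{tr}f(L)=1$. The measure $\mu_d$ has mean $d$ and has positive mass above $d+1$, so
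$$\int f\,d\mu_d=1+\int\max\{x-d-1,0\}\,d\mu_d>1 .$$
The regular tree is therefore not optimal for this objective.
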